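# Near-Optimal Herding by Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $\mathbb{R}^d$ of norm at most $\delta$, the sampling problem behind the Herding algorithm asks for an infinite sequence of these points whose running average approaches their mean at rate $\alpha/t$, with $\alpha$ as small as possible. Harvey and Samadi (2014) achieved $\alpha=O(\delta\sqrt d\log^{2.5}n)$ in polynomial time. Their proof uses the partial coloring algorithm of Lovett and Meka and a constructive form of Chobanyan's transference theorem.

We give a self-contained proof of their theorem that fits on one page and yields the better bound $\alpha=\delta\sqrt{d\lceil\log n\rceil}$. The algorithm is deterministic. Its analysis uses only a weighted parallelogram law and the fact that $d+1$ vectors in $\mathbb{R}^d$ are linearly dependent. A variant achieves $\alpha=7\delta\sqrt{d+1}$ in polynomial time per sample, which is optimal up to the constant.

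**Keywords:** Herding, Steinitz problem, discrepancy theory, deterministic algorithms

## 1. Introduction

Herding (Welling (2009)) replaces random samples by a deterministic sequence chosen to match prescribed moments. Under suitable conditions its error after $t$ samples decays like $1/t$, compared with $1/\sqrt t$ for independent samples (Chen et al. (2010)). Harvey and Samadi (2014) asked how small the coefficient of $1/t$ can be made by any algorithm. They showed that the answer is $\sqrt d$, up to a factor polylogarithmic in the number of points.

Their solution orders the points so that every centered partial sum is short. The usual way to find such an ordering has two stages. A random walk first produces signs that balance all prefixes at once, and an iterative procedure then turns signs into an ordering. Later work has simplified the random walk considerably, but the analysis still rests on tail bounds.

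Our proof needs neither stage. We fix the middle partial sum first, then those at the quarter points, and so on. Each new partial sum is obtained by rounding the average of its two previously fixed neighbors. Averaging does not increase the largest squared norm, and rounding adds at most $d\delta^2$ to it. After $\lceil\log n\rceil$ rounds every partial sum has been fixed.

Recursive halving and the rounding lemma are both known, as we explain in Section 2.2. Our contribution is to center the rounding at the average of the neighboring partial sums. The desired bound then serves as its own induction hypothesis.

### 1.1. Outline

Section 2 states the results and compares them with earlier work. Section 3 contains the entire proof of the main theorem. Section 4 records the lower bound, and Section 5 closes with remarks and questions. Appendix A, which the main proof does not use, removes the logarithm.

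## 2. Formal Definitions and Main Results

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ means $\log_2$, and $[m]=\{1,\dots,m\}$.

### 2.1. Sampling Problem

Fix a set $\mathcal X\subset\mathbb{R}^d$ of $n$ points. Denote its mean by $\mu$, and put $\delta=\max_{x\in\mathcal X}\|x\|$.

**Definition 1 (Sampling Problem)** *A solution is an infinite sequence $x_1,x_2,\dots$ in $\mathcal X$. Its error at time $t$ is $\|\frac1t\sum_{i\le t}x_i-\mu\|$. We seek error at most $\alpha/t$ for all $t\ge1$ simultaneously.*

Harvey and Samadi showed that $\alpha$ must in general be of order at least $\delta\sqrt d$. We state this in the following form.

**Theorem 2** *For every $d\ge2$ there is a set $\mathcal X\subset\mathbb{R}^d$ with $\delta=1$ on which every solution has error at least $\sqrt d/(3t)$ whenever $t\equiv\lfloor d/2\rfloor \pmod d$.*

Their main theorem (Harvey and Samadi (2014, Theorem 4)) gives error $O(\delta\sqrt d\log^{2.5}(n)/t)$ in time $\operatorname{poly}(d,n)$. We prove a stronger statement.

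**Theorem 3** *A deterministic algorithm using $O(nd^3\log 2n)$ arithmetic operations finds a solution to the Sampling Problem that has period $n$ and error at most $\delta\sqrt{d\lceil\log n\rceil}/t$ for all $t\ge1$.*

If the solution need not be periodic, the dependence on $n$ disappears.

**Theorem 4** *The Sampling Problem has a solution with error at most $7\delta\sqrt{d+1}/t$ for all $t\ge1$. For rational input, a deterministic algorithm generates its terms in order, spending time polynomial in the input length and $\log t$ on the $t^{\text{th}}$ term.*

These theorems are proved in Section 4, Section 3 and Appendix A, respectively. Like Harvey and Samadi, we obtain a periodic solution by repeating a single ordering of $\mathcal X$.

**Definition 5 (Permutation Problem)** *Find an ordering $x_1,\dots,x_n$ of $\mathcal X$ for which all the centered partial sums $S_t=\sum_{i\le t}(x_i-\mu)$, $0\le t\le n$, have small norm.*

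### 2.2. Discrepancy Theory

In discrepancy theory the Permutation Problem is known as the Euclidean Steinitz problem. The next result, in the case $\mu=0$ and $\delta\le1$, implies Theorem 7 of Harvey and Samadi (2014).

**Theorem 6** *There is an ordering of $\mathcal X$ with $\|S_t\|^2\le d\delta^2\lceil\log n\rceil$ for all $t$. It can be found deterministically in $O(nd^3\log 2n)$ arithmetic operations.*

In discussing earlier work we take $\mu=0$ and $\delta=1$. Grinberg and Sevastyanov (1980) achieved $\|S_t\|\le d$, and Banaszczyk (2012) achieved $O(\sqrt d+\sqrt{\log n})$ non-constructively. A recent preprint (OpenAI (2026)) announces that an ordering with $\|S_t\|=O(\sqrt d)$ always exists. Up to the constant, that would imply the existence part of Theorem 4.

**Proofs through signed series.** Chobanyan (1994) reduced the Steinitz problem to choosing signs that make every signed prefix sum small. Harvey and Samadi made this reduction algorithmic. They found the signs by repeatedly applying the partial coloring lemma of Lovett and Meka (2012) to a system of dyadic intervals. Walks guided by semidefinite programs later gave $O(\sqrt{d\log n})$ (Bansal and Garg (2017)) and $O(\sqrt d+d^{1/4}\log^{7/4}n)$ (Dutta et al. (2026)).

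The shortest proofs of this type that we know take their signs from the self-balancing walk of Alweiss et al. (2021), as in Lu et al. (2022), or from the three coupled Gaussian walks of Aden-Ali (2026). The latter choice even gives $O(\sqrt d+\sqrt{\log n})$, so Theorem 6 is not a new record for orderings. Both proofs require a distributional invariant for a random walk, a tail estimate, a union bound over prefixes, and the iterated reduction. Section 3 uses none of these.

**Recursive halving.** The closest earlier arguments split the vectors along a binary tree. Akbas and Sra (2026, Appendix A.3) order matrices by padding with zeros, signing differences of pairs, and paying one error per level. Signing differences of pairs also appears in Cooper et al. (2023). Russo and Wei (2026, Section 2) route vectors down a tree online, correct the sizes of the two halves, and express each prefix as a weighted sum of splitting errors along a path.

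Combining the level-by-level estimate of either paper with the classical $\sqrt d$ bound for a single signed sum would give $O(\sqrt d\log n)$. To reach $O(\sqrt{d\log n}+\log n)$, Russo and Wei use subgaussian signs and a concentration argument along the path.

We use the same tree, padding and pairing, but a different objective at each node. Those arguments make the two halves of a block nearly equal in sum. We make the partial sum at the middle of the block short. No decomposition of prefixes is then needed, and the errors add in squares without any randomness.

## 3. Main Algorithmic Result

### 3.1. Rounding

Let $z=(1-\theta)a+\theta b$, where $a,b\in\mathbb{R}^d$ and $0\le\theta\le1$. Expanding the squares gives

$$(1-\theta)\|a\|^2+\theta\|b\|^2=\|z\|^2+\theta(1-\theta)\|a-b\|^2. \tag{1}$$

Thus *moving from a point of a segment of length $\ell$ to the endpoint of smaller norm increases the squared norm by at most $\ell^2/4$.*

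The next lemma is the classical linear dependence argument (Bárány and Grinberg (1981); see also Bárány (2008)), stated with an arbitrary center $c$.

**Lemma 7** *Let $c,y_1,\dots,y_m\in\mathbb{R}^d$ with $\|y_i\|\le\rho$ for all $i$. In $O(md^3)$ arithmetic operations one can find $\epsilon\in\{-1,1\}^m$ such that*
$$\Big\|c+\sum_i\epsilon_iy_i\Big\|^2\le\|c\|^2+\min(m,d)\,\rho^2 .$$

**Proof** Maintain $\epsilon\in[-1,1]^m$, initially $0$, and write $z=c+\sum_i\epsilon_iy_i$. Call $i$ *fractional* if $|\epsilon_i|<1$. While more than $d$ indices are fractional, find a linear dependence among $d+1$ of their vectors, and move $\epsilon$ along it until one of those coordinates reaches $\pm1$. This leaves $z=c$ unchanged.

At most $\min(m,d)$ fractional indices remain, and we round them one at a time. As $\epsilon_i$ ranges over $[-1,1]$, the point $z$ ranges over a segment of length at most $2\rho$. By (1), the better of the two choices $\epsilon_i=\pm1$ increases $\|z\|^2$ by at most $\rho^2$.

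There are at most $m$ steps in all, each costing at most one Gaussian elimination. ■

### 3.2. Proofs of Theorem 3 and Theorem 6

> **Algorithm 1: Ordering by bisection**
>
> **Input:** the set $\mathcal X$.
>
> 1. Let $L=\lceil\log n\rceil$. List $\mathcal X$ in any order and append copies of $\mu$, to get $x_1,\dots,x_{2^L}$. Below, $S_t$ always refers to the current list.
> 2. For each round $k=1,\dots,L$, put $h=2^{L-k}$. For each $s=0,2h,4h,\dots,2^L-2h$:
>    - apply Lemma 7 to $c=\frac12(S_s+S_{s+2h})$ and $y_i=\frac12(x_{s+i}-x_{s+h+i})$, $i\in[h]$;
>    - swap $x_{s+i}$ with $x_{s+h+i}$ whenever $\epsilon_i=-1$.
>
> **Output:** the list with the appended copies of $\mu$ deleted.

**Proof** (of Theorem 6). We show by induction that after round $k$,

$$\|S_t\|^2\le kd\delta^2\qquad\text{whenever } 2^{L-k}\text{ divides } t. \tag{2}$$

For $k=0$ this holds because $S_0=S_{2^L}=0$.

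The swaps in round $k$ do not change $S_t$ when $2h$ divides $t$. It therefore suffices to consider the midpoints $t=s+h$. Before the swaps for this value of $s$,
$$S_{s+h}-c=\tfrac12\big[(S_{s+h}-S_s)-(S_{s+2h}-S_{s+h})\big]=\sum_{i\le h}y_i .$$
Swapping the $i^{\text{th}}$ pair negates $y_i$, so afterwards $S_{s+h}=c+\sum_i\epsilon_iy_i$. Every point of the list, including $\mu$, has norm at most $\delta$, so $\|y_i\|\le\delta$. By induction and convexity, $\|c\|^2\le(k-1)d\delta^2$. Lemma 7 now gives (2).

For $k=L$, the bound (2) covers every $t$. The copies of $\mu$ contribute zero to the centered sums, so deleting them preserves the bound. Each round costs $O(nd^3)$ operations. ■

**Proof** (of Theorem 3). Repeat the ordering of Theorem 6 forever. A full period has centered sum zero, so the error at time $t$ is $\|S_{t\bmod n}\|/t\le\delta\sqrt{d\lceil\log n\rceil}/t$. ■

## 4. Lower Bound for the Sampling Problem

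The standard simplex, a familiar example for the Steinitz problem, is enough here.

**Proof** (of Theorem 2). Let $\mathcal X$ be the standard basis of $\mathbb{R}^d$. Each coordinate of $\sum_{i\le t}x_i-t\mu$ is an integer minus $t/d$. If $t\equiv\lfloor d/2\rfloor\pmod d$, the fractional part of $t/d$ lies in $[1/3,1/2]$. All $d$ coordinates then have absolute value at least $1/3$. ■

## 5. Conclusions

### 5.1. Remarks

On rational input, Algorithm 1 is also polynomial in the bit model. By Cramer's rule, each dependence in Lemma 7 can be taken to have integer entries of polynomial length. A step along it multiplies the common denominator of $\epsilon$ by one such entry, so bit lengths grow only additively.

Keeping the factor $\min(h,d)$ from Lemma 7 in each round sharpens Theorem 6 to $\|S_t\|=O\big(\delta\sqrt{d\log(2+n/d)}\big)$.

The proof of Theorem 4 needs only a representation of $\mu$ as a convex combination of points of $\mathcal X$. Given such a representation, it also covers non-uniform distributions and bounded infinite sets, two extensions that Harvey and Samadi asked about.

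Harvey and Samadi also compare their algorithm with Herding in the $\ell_\infty$-norm (their Theorem 5). We do not reprove that separate result, since (1) is specific to Euclidean norms.

### 5.2. Open questions

Can an equally elementary argument remove the logarithm for the Permutation Problem? The construction in Appendix A discards all but $d+1$ points, which an ordering cannot do. It would also be interesting to achieve Theorem 4 with a number of operations per sample that depends only on $d$ and $n$.

## Appendix A. Proof of Theorem 4

**Proof sketch.** We keep only $d+1$ points and bisect the time axis. A point may be used a fractional number of times until the intervals are so short that it occurs about once in each. Before then, splitting it costs nothing. Afterwards, its share of the cost halves in every round. Each point therefore adds only $O(\delta^2)$ to the squared norm.

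**Proof** Assume $\delta>0$. By Carathéodory's theorem, $\mu=\sum_{i\le m}p_iu_i$ for affinely independent points $u_1,\dots,u_m\in\mathcal X$ and positive weights $p_i$ summing to $1$. In particular $m\le d+1$. Put $v_i=(u_i-\mu)/(2\delta)$, so that $\|v_i\|\le1$ and $\sum_ip_iv_i=0$. It suffices to construct an infinite sequence of the $v_i$ whose partial sums have squared norm at most $49m/4$.

**Setup.** We maintain a spacing $h$, a set $R\subseteq[m]$ of *rounded* indices, and counts $N_i(s)$ at the grid points $s=0,h,2h,\dots$. Each $N_i$ is nondecreasing, with $N_i(0)=0$. It is integer-valued if $i\in R$, and $N_i(s)=sp_i$ otherwise. Define
$$Z(s)=\sum_{i\le m}N_i(s)v_i,\qquad q=h\sum_{i\in R}p_i .$$
The *items* of a cell $[s,s+h]$ consist of $N_i(s+h)-N_i(s)$ copies of $v_i$ for each $i\in R$. We preserve the invariant

$$\text{every cell has at most } 1+3q \text{ items.} \tag{3}$$

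Let $p_{\min}=\min_ip_i$. Initially $R=\emptyset$, so that $Z\equiv0$, and $h$ is the least power of two with $hp_{\min}\ge1$. We alternate the following two steps until $h=1/4$.

**Rounding.** Take in turn each $i$ with $1\le hp_i<2$, and add it to $R$. At every grid point $s$, replace $N_i(s)=sp_i$ by its floor or its ceiling, whichever makes $\|Z(s)\|$ smaller. By (1), this increases $\|Z(s)\|^2$ by at most $1/4$.

The count $N_i$ remains nondecreasing because $\lceil sp_i\rceil\le\lfloor sp_i+1\rfloor\le\lfloor(s+h)p_i\rfloor$. Each cell gains fewer than $hp_i+2<4$ items, hence at most $3$, while $q$ grows by at least $1$. So (3) is preserved.

**Bisection.** Consider a cell $[s,s+h]$ with $b$ items. Pair the items, using a dummy zero vector if $b$ is odd, and send one member of each pair to each half of the cell. This determines the counts at the midpoint, and
$$Z(s+h/2)=c+\sum_{j\le\lceil b/2\rceil}\epsilon_jy_j,\qquad c=\tfrac12\big(Z(s)+Z(s+h)\big).$$
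Here $y_j$ is half the difference of the $j^{\text{th}}$ pair, and $\epsilon_j$ records which member goes left. Choose the signs by Lemma 7. With $M=\max(\|Z(s)\|^2,\|Z(s+h)\|^2)$, we claim that

$$\|Z(s+h/2)\|^2\le M+3q. \tag{4}$$

*Case 1: $b=0$.* The left side is $\|c\|^2\le M$.

*Case 2: $b\ge2$.* By Lemma 7 and (3), the left side is at most $M+\lceil b/2\rceil\le M+b-1\le M+3q$.

*Case 3: $b=1$.* Let $v$ be the item, and let $f=h\sum_{i\in R}p_iv_i$, so that $\|f\|\le q$. Since $\sum_ip_iv_i=0$, we have $Z(s+h)-Z(s)=v-f$. Hence (1) gives $\|c\|^2\le M-\|v-f\|^2/4$. By Lemma 7 with $\rho=\|v\|/2$, the left side is at most
$$M+\tfrac14\big(\|v\|^2-\|v-f\|^2\big)\le M+\tfrac12\langle v,f\rangle\le M+\tfrac q2 .$$

This proves (4). After bisecting every cell, halve $h$, which also halves $q$. Each new cell has at most $(b+1)/2=1+(b-1)/2$ items, so (3) is preserved.

**Total error.** Each index $i$ is rounded exactly once, at a spacing $h\ge1$. Its contributions $hp_i$ to $q$ over all subsequent bisection steps sum to less than $2+1+\frac12+\dots=4$. Therefore, at the end,
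$$\|Z(s)\|^2\le\frac m4+3\cdot4m=\frac{49m}{4}$$
at every grid point. At that stage $R=[m]$ and $q=1/4$, so by (3) every cell has at most one item. List the items from left to right. Every partial sum of this list is a value of $Z$, and so obeys the required bound.

**Generating the sequence.** An index $i$ of largest weight is rounded at a spacing $h<2m$. Any two consecutive cells at that spacing receive more than $2hp_i-2\ge0$ copies of $v_i$. Hence the list is infinite, and only $O(m)$ final cells must be inspected to find the next item.

Fix deterministic rules for pairing and for breaking ties. Rounding at a grid point uses only the counts at that point, and bisecting a cell uses only the counts at its endpoints. A final cell can therefore be computed by descending through its $O(\log(2/p_{\min}))$ ancestors. Each of these has $O(m)$ items, by (3) and $q<2m$.

For rational input, the weights $p_i$ can be computed in polynomial time as a basic feasible solution of a linear program. In particular, $\log(1/p_{\min})$ is polynomial in the input length. The grid points used for the $t^{\text{th}}$ term have magnitude $O(mt+1/p_{\min})$, and the stated running time follows. ■
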